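\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{imported}[theorem]{Imported Theorem}
\newtheorem*{restated}{Theorem 1 Restated}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{LeanHutch: The Hutch++ Guarantee in Linear Time and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hutch++ algorithm of Meyer, Musco, Musco, and Woodruff approximates the trace of a $d\times d$ positive semidefinite (PSD) matrix to relative error $\eps$, with failure probability $\delta$, from $m=O(\sqrt{\log(1/\delta)}/\eps+\log(1/\delta))$ matrix-vector products. It also uses $\Theta(dm)$ memory and $\Theta(dm^2)$ further arithmetic, so when products are cheap it is no faster than Hutchinson's estimator. We show that neither cost is necessary. In the real RAM model, we obtain the same guarantee from $O(m)$ products with $O(d)$ memory, for all $d$, $\eps$, and $\delta$. The arithmetic per product is $O(d)$ when $\delta$ is constant or $d\geq m\log^5(1/\delta)$, and is never more than $O(d\log(1/\delta))$. Our method generates a Nystr\"om approximation one rank-one term at a time, uses each term once, and discards it. We also give a variant that tolerates inexact products, an extension to general square matrices, and a variance bound with an explicit constant.
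\end{abstract}

\section{Introduction}

In implicit trace estimation, a matrix $A\in\R^{d\times d}$ is available only through an oracle $x\mapsto Ax$, and we want an approximation to $\tr(A)$. Typically $A$ is a function of another matrix, such as an inverse or an exponential, and is too expensive to form. Applications include log-determinants, partition functions, and spectral measures of graphs; see \cite{MMMW21,EKN26}.

Algorithms for this problem are usually compared by their number of queries. Two other costs matter as well: memory, and the arithmetic done outside the oracle, which we call \emph{work}. When $A$ is built from a sparse or structured matrix, a query may take only $O(d)$ time, and $d$ may be so large that just a few vectors can be stored. This paper shows that the three costs can be made small together.

\subsection{Hutchinson's Estimator and Hutch++}

Let $\eps\in(0,1)$ and $\delta\in(0,1/2]$, and write
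\[
L=\log_2(1/\delta),\qquad m=\sqrt L/\eps+L .
\]
The estimator of Girard and Hutchinson \cite{Gir87,Hut90} averages $g^TAg$ over random vectors $g$. For PSD $A$, it reaches relative error $\eps$ with probability $1-\delta$ after $O(L/\eps^2)$ queries \cite{AT11}. It stores two vectors and does $O(d)$ work per query.

The main theorem of Meyer, Musco, Musco, and Woodruff \cite[Theorem 1]{MMMW21} is that $O(m)$ queries suffice. Their algorithm, Hutch++, finds an orthonormal basis of $\Theta(m)$ vectors that roughly captures the large eigenvalues of $A$. It computes the trace on that subspace exactly and runs Hutchinson's estimator on the complement. The basis occupies $\Theta(dm)$ words, and building and applying it takes $\Theta(dm^2)$ work.\footnote{Fast matrix multiplication with exponent $\omega$ lowers this to $O(dm^{\omega-1})$. The memory is unchanged.} For constant $\delta$ the work is $\Theta(d/\eps^2)$, the same as for Hutchinson's estimator. So if a query takes $O(d)$ time, the saving in queries gives no saving in running time, and the memory has grown by a factor of $1/\eps$.

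\subsection{Our Results}

We remove both overheads. The basic form of our method is Algorithm~\ref{alg:lean}. It uses \emph{CountSketch} matrices, which have one random sign per row and are described by $O(1)$ words (see Section~\ref{sec:prelim}).

\begin{algorithm}[H]
\caption{LeanHutch}\label{alg:lean}
\textbf{input}: Oracle for a PSD matrix $A\in\R^{d\times d}$. Integers $t,b$, with $k=tb$.\\
\textbf{output}: An estimate of $\tr(A)$.
\begin{algorithmic}[1]
\STATE Draw independent CountSketches $\Omega_1,\dots,\Omega_t,S_1,\dots,S_t\in\R^{d\times b}$. Let $\Omega=[\Omega_1,\dots,\Omega_t]$.
\STATE For $r=1,\dots,t$, compute $z_r=\tr(S_r^TAS_r)$, querying one column at a time.
\STATE Draw $p_1\in\R^k$ and a diagonal $D\in\R^{k\times k}$, with the $2k$ entries i.i.d.\ uniform on $[1,2]$. Set $p_0=0$ and $\gamma_0=1$.
\FOR{$j=1,\dots,k$}
\STATE $y_j=A\Omega p_j$, \quad $u_j=\Omega^Ty_j$, \quad $\gamma_j=p_j^Tu_j$. \quad If $\gamma_j=0$, leave the loop.
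\STATE For $r=1,\dots,t$, add $\big(\|y_j\|^2-\|S_r^Ty_j\|^2\big)/\gamma_j$ to $z_r$.
\STATE $p_{j+1}=Du_j-(u_j^TDu_j/\gamma_j)\,p_j-(\gamma_j/\gamma_{j-1})\,p_{j-1}$.
\ENDFOR
\STATE \textbf{return} a median of $z_1,\dots,z_t$.
\end{algorithmic}
\end{algorithm}

LeanHutch makes at most $2k$ queries. The only vectors of length $d$ that it holds are the current query and its answer, and everything else fits in $O(k)$ words. Its work per query is $O(dt)$, and we will take $t=\Theta(L)$. In Section~\ref{sec:fast} we add a preprocessing step that removes this factor of $L$ unless $d$ is close to $m$. Together these give our main theorem.

\begin{theorem}\label{thm:main}
There is an algorithm that makes $O(m)$ queries to any PSD $A\in\R^{d\times d}$ and returns $Z$ such that $(1-\eps)\tr(A)\le Z\le(1+\eps)\tr(A)$ with probability at least $1-\delta$. On every run it uses
\[
O(d)\ \text{words of memory}\qquad\text{and}\qquad O\big(\min\{dmL,\ dm+m^2L^5\}\big)\ \text{work}.
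\]
\end{theorem}

Thus the memory of Hutch++ is reduced by a factor of $m$ whenever $m\le d$. The work is also reduced by a factor of $m$ when $\delta$ is constant or $d\ge mL^5$. In those cases it is $O(dm)$, which is the cost of writing down the queries and reading the answers as dense vectors. For constant $\delta$ the comparison is:
\begin{center}
\begin{tabular}{lccc}
\hline
 & Queries & Work & Memory\\ \hline
Hutchinson & $O(1/\eps^2)$ & $O(d/\eps^2)$ & $O(d)$\\
Hutch++, Nystr\"om++, XTrace, XNysTrace & $O(1/\eps)$ & $O(d/\eps^2)$ & $O(d/\eps)$\\
LeanHutch & $O(1/\eps)$ & $O(d/\eps)$ & $O(d)$\\ \hline
\end{tabular}
\end{center}

The proof has three parts. First, the rank-one matrices $y_jy_j^T/\gamma_j$ sum to the Nystr\"om approximation of $A$ with test matrix $\Omega$. A control variate enters a trace estimate linearly, so these terms never need to be in memory together. Second, this approximation has Frobenius error $O(\tr(A)/\sqrt k)$ with probability $1-e^{-\Omega(t)}$, although $\Omega$ has only $t$ nonzeros per row and need not be a subspace embedding. Third, a few queries locate the large diagonal entries of $A$. Once these are set aside, a single hash function can compress the other coordinates with exponentially small failure probability.

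We also extend the $O(dmL)$ bound to general square matrices, with error $\eps\|A\|_*$. In Section~\ref{sec:var} we show that LeanHutch with $t=1$ and $q$ queries is unbiased and has variance at most $16\tr(A)^2/q^2$.

\medskip\noindent\textbf{Scope.}
Like the theorem it strengthens, Theorem~\ref{thm:main} assumes exact arithmetic. The assumption matters more here, because line 7 is a Lanczos recurrence, and such recurrences lose orthogonality under rounding. Section~\ref{sec:inexact} therefore gives a variant without the recurrence. It tolerates inverse polynomial errors in the products, and has the same asymptotic costs as Algorithm~\ref{alg:lean} when $d\ge m^2$. We do not recover the faster convergence of Hutch++ on rapidly decaying spectra, and we report no experiments. Whether $O(d)$ work per query is possible for $m\ll d\ll mL^5$ remains open.

\subsection{Prior Work}

\textbf{Upper bounds.}
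Jiang, Pham, Woodruff, and Zhang \cite{JPWZ21} obtained the $O(m)$ query bound with non-adaptive queries. Persson, Cortinovis, and Kressner \cite{PCK22} introduced Nystr\"om++, which uses the Nystr\"om approximation as a control variate. Each of our $z_r$ is an estimator of that form. XTrace and XNysTrace \cite{ETW24} use every test vector for both approximation and estimation. All of these methods store $\Theta(m)$ vectors and do $\Theta(dm^2)$ work. Chen and Hallman \cite{CH23} give a reduced-memory method for matrix functions, which still stores its deflation basis. We know of no earlier $O(1/\eps)$-query estimator that has, for all $d$ and $\eps$, either $O(d)$ memory or $O(d)$ work per query.

Two approaches come closer. One can compress $A$ to dimension $O(1/\eps^2)$ with a CountSketch and then run Hutch++. For constant $\delta$ this takes $O(d+\eps^{-3})$ memory and $O(d/\eps+\eps^{-4})$ work, so it matches our bounds when $d\ge\eps^{-3}$. The Hutch\# estimator of Chen, Halikias, Musco, and Persson \cite{CHMP26} avoids orthogonalization by using approximate matrix multiplication as a control variate. It estimates $\tr(B^TB)$ from products with $B$ and $B^T$, which our oracle does not provide. We use the same kind of approximation, with $B=A^{1/2}$, but only in the analysis.

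\medskip\noindent\textbf{Techniques.}
Bounding a projection error by an approximate matrix product goes back at least to \cite{DKM06}. Our $\Omega$ is the block construction of Kane and Nelson \cite{KN14}. Cama\~no, Epperly, Meyer, and Tropp \cite{CEMT25} analyze Nystr\"om approximation with this matrix through subspace injections, using $O(\log k)$ nonzeros per row and $O(dk^2)$ post-processing. Conjugate directions were used to build low-rank covariance approximations in \cite{SW03,PF12}. Random diagonal scaling, which prevents a Krylov sequence from ending early, comes from exact linear algebra \cite{Wie86,EK97}. The proof of Lemma~\ref{lem:onesided} is modeled on Blackwell's approachability argument \cite{Bla56}. Section~\ref{sec:fast} combines the diagonal estimator of \cite{BKS07} with two ideas from hashing: heavy items should have their own buckets \cite{HIKV19}, and sparse sketches concentrate well on inputs without heavy coordinates \cite{DKS10}.

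\medskip\noindent\textbf{Lower bounds.}
For constant $\delta$, $\Omega(1/\eps)$ queries are necessary \cite{MMMW21,Mey24}; see also \cite{EKN26}. Non-adaptive algorithms need $\Omega(\sqrt L/\eps+L/\log L)$ queries \cite{JPWZ21}, and adaptive bounds for general matrices appear in \cite{WZZ22}. In the worst case, then, none of the three entries in the last row of the table can be improved by an algorithm that exchanges dense vectors with the oracle.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. We set $\langle M,N\rangle=\tr(M^TN)$. For symmetric $M$, the matrix $M_+$ is obtained by replacing the negative eigenvalues with zero, so $\langle M_+,M\rangle=\|M_+\|_F^2$. If $0\preceq M\preceq N$, then $\|M\|_F\le\|N\|_F$ and $\|M\|_F\le\tr(M)$. For the PSD input $A$ we put $B=A^{1/2}$ and $T=\tr(A)$. All our algorithms return $0$ when $A=0$, so we assume $T>0$.

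We use the Azuma--Hoeffding inequality in the following form. If each of $t$ successive trials succeeds with probability at least $\pi$ given the past, then the probability of at most $(\pi-\theta)t$ successes is at most $e^{-2\theta^2t}$.

\medskip\noindent\textbf{Cost Model and Parameters.}
A word holds a real number or an $O(\log d)$-bit integer. Real arithmetic, square roots, comparisons, uniform sampling, and integer and finite field arithmetic on $O(\log d)$ bits have unit cost. We never extract digits from a real number. Except in Section~\ref{sec:var}, we set
\begin{equation}\label{eq:params}
t=\lceil 32\ln(10/\delta)\rceil,\qquad b=\big\lceil 160\max\{1,\,1/(\eps\sqrt t)\}\big\rceil,\qquad k=tb .
\end{equation}
Then $t=\Theta(L)$, $k=\Theta(m)$, $e^{-t/32}\le\delta/10$, and $1/(b\sqrt t)\le\eps/160$. If $d\le k$, querying the standard basis vectors one by one gives $\tr(A)$ within all the stated resource bounds. So we assume $k<d$.

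\medskip\noindent\textbf{Nystr\"om Approximation.}
For $\Omega\in\R^{d\times k}$, let $P$ be the orthogonal projector onto $\range(B\Omega)^\perp$. The Nystr\"om approximation of $A$ is $B(I-P)B$ (see \cite{GM16}), and we call $R=BPB$ its \emph{residual}. Since $R=(PB)^T(PB)$ and $PAP=(PB)(PB)^T$,
\begin{equation}\label{eq:nys}
0\preceq R\preceq A\qquad\text{and}\qquad\|R\|_F=\|PAP\|_F .
\end{equation}

\medskip\noindent\textbf{CountSketch Analysis.}
A CountSketch \cite{CCF04} is a matrix $S\in\R^{n\times b}$ whose only nonzero entries are $S_{i,h(i)}=\sigma_i$. The signs $\sigma_i$ are uniform and $4$-wise independent. The function $h$ is independent of the signs and satisfies $\Pr[h(i)=h(j)]\le1/b$ for $i\ne j$. For $n=O(d)$, standard hash families \cite{CW79,AMS99} store $h$ and $\sigma$ in $O(1)$ words and evaluate them in $O(1)$ time. Multiplying by $S$ or $S^T$ then takes $O(n+b)$ work. The next lemma is standard \cite{AMS99,CW13}, and we include a proof in Appendix~\ref{app:cs}.

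\begin{lemma}\label{lem:cs}
Let $S,S_1,\dots,S_t\in\R^{n\times b}$ be independent CountSketches, let $M\in\R^{n\times n}$, and let $X$ have $n$ columns.
\begin{enumerate}
\item[(a)] $\E\tr(S^TMS)=\tr(M)$ and $\Var[\tr(S^TMS)]\le\frac2b\|M\|_F^2$.
\item[(b)] $\E\|XSS^TX^T-XX^T\|_F^2\le\frac2b\|X\|_F^4$.
\item[(c)] With probability at least $1-e^{-t/8}$, every median of $\tr(S_1^TMS_1),\dots,\tr(S_t^TMS_t)$ is within $\sqrt{8/b}\,\|M\|_F$ of $\tr(M)$.
\end{enumerate}
\end{lemma}

For PSD $M$, part (a), Chebyshev's inequality, and $\|M\|_F\le\tr(M)$ give
\begin{equation}\label{eq:half}
\Pr\big[\tr(S^TMS)<\tfrac12\tr(M)\big]\le 8/b .
\end{equation}

\section{Complexity Analysis}\label{sec:analysis}

The Lanczos method produces an orthogonal basis while remembering only two vectors, so it is a natural way to avoid storing one. However, running it on $A$ itself does not give the approximation we need. A single Krylov sequence sees only one direction in each eigenspace, so it misses part of every repeated eigenvalue, however large. LeanHutch instead runs the recurrence inside $\range(B\Omega)$, a space of dimension at most $k$, and continues until that space is exhausted. The random diagonal $D$ ensures that it does not stop early.

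\begin{lemma}\label{lem:lanczos}
Fix any $\Omega\in\R^{d\times k}$ and $S_1,\dots,S_t\in\R^{d\times b}$, and let $R$ be the residual for $\Omega$. With probability $1$ over $D$ and $p_1$, lines 2--8 of Algorithm~\ref{alg:lean} end with
\[
z_r-\tr(A)=\tr(S_r^TRS_r)-\tr(R)\qquad\text{for all } r.
\]
\end{lemma}

\begin{proof}
Let $X=B\Omega$, $K=XDX^T$, and $q_j=Xp_j$. Then $y_j=Bq_j$, $u_j=X^Tq_j$, and $\gamma_j=\|q_j\|^2$ for $j\geq1$. Multiplying line 7 by $X$ gives
\[
q_{j+1}=Kq_j-\frac{q_j^TKq_j}{\gamma_j}\,q_j-\frac{\gamma_j}{\gamma_{j-1}}\,q_{j-1},\qquad q_0=0 .
\]
This is Gram--Schmidt applied to the Krylov sequence of $K$ and $q_1$. Indeed, if $q_1,\dots,q_j$ are nonzero and orthogonal, then $q_i^TKq_j=(Kq_i)^Tq_j$ equals $0$ for $i\le j-2$ and equals $\gamma_j$ for $i=j-1\geq 1$. So the recurrence produces an orthogonal basis of $\operatorname{span}\{q_1,Kq_1,K^2q_1,\dots\}$, followed by the zero vector. We claim that this span is almost surely all of $\mathcal V=\range(X)$. Let $s=\dim\mathcal V\le k$. The case $s=0$ is trivial.

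Write $K=\sum_iD_{ii}x_ix_i^T$, where the $x_i$ are the columns of $X$, numbered so that $x_1,\dots,x_s$ is a basis of $\mathcal V$. The discriminant of the characteristic polynomial of $K|_{\mathcal V}$ is a polynomial in the $D_{ii}$. To see that it is not identically zero, set $D_{ii}=0$ for $i>s$ and choose $D_{11},\dots,D_{ss}>0$ in turn. Suppose the sum of the first $j$ terms has $j$ distinct positive eigenvalues. Adding the next term raises the rank to $j+1$. If its coefficient is small enough, the $j+1$ positive eigenvalues are distinct, by continuity. Hence the discriminant is a nonzero polynomial, and $K|_{\mathcal V}$ has $s$ distinct eigenvalues almost surely.

Fix such a $D$. Each eigenvector $v\in\mathcal V$ has $X^Tv\ne0$, so $v^Tq_1=(X^Tv)^Tp_1\ne0$ almost surely. In the eigenbasis, $[q_1,Kq_1,\dots,K^{s-1}q_1]$ is then an invertible diagonal matrix times an invertible Vandermonde matrix. This proves the claim.

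It follows that line 6 is executed exactly $s$ times, and
\[
\sum_{j=1}^s\frac{y_jy_j^T}{\gamma_j}=B\Big(\sum_{j=1}^s\frac{q_jq_j^T}{\|q_j\|^2}\Big)B=B(I-P)B=A-R .
\]
Therefore $z_r=\tr(S_r^TAS_r)+\tr(A-R)-\tr(S_r^T(A-R)S_r)$, which rearranges to the statement.
\end{proof}

Next we bound $\|R\|_F$. The projector $P$ annihilates $B\Omega\Omega^TB$, so by \eqref{eq:nys} it would be enough to have $\|A-\frac1tB\Omega\Omega^TB\|_F=O(T/\sqrt k)$. That bound holds with constant probability, but not with probability $1-e^{-\Omega(t)}$. Fortunately we need only an upper bound on $A$ in the PSD order, and any multiple of $B\Omega\Omega^TB$ will do. This one-sided statement has the exponential tail we want.

\begin{lemma}\label{lem:onesided}
Let $X$ have $n$ columns, and let $\Omega=[\Omega_1,\dots,\Omega_t]$ consist of independent $n\times b$ CountSketches, with $b\ge32$ and $k=tb$. With probability at least $1-e^{-t/8}$, there is a symmetric matrix $E$ such that
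\[
XX^T\preceq\frac8t\,X\Omega\Omega^TX^T+E\qquad\text{and}\qquad\|E\|_F\le\frac{12}{\sqrt k}\|X\|_F^2 .
\]
In that case, the projector $P$ onto $\range(X\Omega)^\perp$ satisfies $\|PXX^TP\|_F\le12\|X\|_F^2/\sqrt k$.
\end{lemma}

\begin{proof}
Let $M=XX^T$, $W_r=X\Omega_r\Omega_r^TX^T$, and $v=8\|X\|_F^4/b$. We reveal the blocks in order. We maintain a set $J$ of accepted blocks and a symmetric matrix $N$ such that
\begin{equation}\label{eq:invariant}
\sum_{r\in J}\big(\tfrac12M-W_r\big)\preceq N\qquad\text{and}\qquad\|N\|_F^2\le|J|\,v .
\end{equation}
Initially $J=\emptyset$ and $N=0$. Before revealing block $r$, set $Y=(N-\frac12M)_+$. Accept the block if
\[
\langle Y,W_r\rangle\ge\tfrac12\langle Y,M\rangle\qquad\text{and}\qquad\|M-W_r\|_F^2\le v .
\]
Given the past, the first condition fails with probability at most $8/b\le1/4$, by \eqref{eq:half} applied to the PSD matrix $X^TYX$. The second fails with probability at most $1/4$, by Lemma~\ref{lem:cs}(b) and Markov's inequality. So each block is accepted with conditional probability at least $1/2$.

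A rejected block changes nothing. If block $r$ is accepted, add it to $J$ and replace $N$ by $N'=Y+M-W_r$. Since $N-\frac12M\preceq Y$, we have $N+\frac12M-W_r\preceq N'$, which preserves the first part of \eqref{eq:invariant}. For the second part, the identity $\|Y\|_F^2=\langle Y,N-\frac12M\rangle$ gives $\langle Y,M\rangle=2\langle Y,N\rangle-2\|Y\|_F^2$. Hence
\begin{align*}
\|N'\|_F^2&=\|Y\|_F^2+2\langle Y,M-W_r\rangle+\|M-W_r\|_F^2\\
&\le\|Y\|_F^2+\langle Y,M\rangle+v\tag{the block was accepted}\\
&=2\langle Y,N\rangle-\|Y\|_F^2+v\\
&\le\|N\|_F^2+v.\tag{since $\|N-Y\|_F^2\ge0$}
\end{align*}

By Azuma--Hoeffding, the final $J$ has at least $t/4$ elements with probability at least $1-e^{-t/8}$. Multiply the first inequality in \eqref{eq:invariant} by $2/|J|$ and put $E=2N/|J|$. Every $W_r$ is PSD, so $M\preceq\frac8t\sum_{r=1}^tW_r+E$. Also $\|E\|_F^2\le4v/|J|\le128\|X\|_F^4/k$. The last claim follows because $PX\Omega=0$, so $0\preceq PMP\preceq PEP$.
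\end{proof}

These two lemmas give the memory bound and the first work bound of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lean}
With the parameters \eqref{eq:params}, Algorithm~\ref{alg:lean} returns a $(1\pm\eps)$ approximation to the trace of any PSD $A$ with probability at least $1-\delta$. It makes $O(m)$ queries, does $O(dmL)$ work, and stores two vectors of length $d$ and $O(m)$ further words.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:onesided} with $X=B$, and by \eqref{eq:nys}, we have $\|R\|_F\le12T/\sqrt k$ except with probability $e^{-t/8}$. The $S_r$ are independent of $R$. By Lemmas~\ref{lem:lanczos} and \ref{lem:cs}(c), except with further probability $e^{-t/8}$, the output $Z$ satisfies
\[
|Z-T|\le\sqrt{\frac8b}\,\|R\|_F\le\frac{34\,T}{b\sqrt t}\le\eps T .
\]
The total failure probability is at most $2e^{-t/8}\le\delta$.

Line 2 makes $k$ queries, with $O(d)$ work each. Each of the at most $k$ iterations makes one query, applies $3t$ CountSketches or their transposes, and does $O(d+k)$ other operations. So the work is $O(dkt)$. Besides the current query and answer, we store $2t$ hash descriptions, the $z_r$, and $O(1)$ vectors of length at most $k$.
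\end{proof}

The argument extends to matrices that are not PSD if we can also multiply by $A^T$. For symmetric $A$ this is no extra assumption.

\begin{theorem}\label{thm:general}
For any $A\in\R^{d\times d}$, $O(m)$ products with $A$ and $A^T$ suffice to compute $Z$ with $|Z-\tr(A)|\le\eps\|A\|_*$ with probability at least $1-\delta$, using $O(d)$ words and $O(dmL)$ work.
\end{theorem}

\begin{proof}
In line 5, compute $q_j=A\Omega p_j$ and $y_j=A^Tq_j$, and define $u_j$ and $\gamma_j$ as before. In line 6, add $\big(q_j^Ty_j-(S_r^Tq_j)^T(S_r^Ty_j)\big)/\gamma_j$. The proof of Lemma~\ref{lem:lanczos}, with $X=A\Omega$, shows that the $q_j$ almost surely form an orthogonal basis of $\range(A\Omega)$. Let $Q$ project onto $\range(A\Omega)^\perp$. Then $\sum_jq_jy_j^T/\gamma_j=A-QA$, so
\[
z_r-\tr(A)=\tr(S_r^TQAS_r)-\tr(QA).
\]
Take a polar decomposition $A=UM$, with $U$ orthogonal and $M$ PSD, so that $\tr(M)=\|A\|_*$. Let $R$ be the Nystr\"om residual of $M$ for $\Omega$. The range of $M-R$ lies in $\range(M\Omega)$, so the range of $A-UR$ lies in $\range(A\Omega)$. Thus $QA=QUR$ and $\|QA\|_F\le\|R\|_F$. Lemma~\ref{lem:onesided} bounds this by $12\|A\|_*/\sqrt k$, and Lemma~\ref{lem:cs}(c) finishes the proof as in Theorem~\ref{thm:lean}.
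\end{proof}

\subsection{A Variant of LeanHutch for Inexact Products}\label{sec:inexact}

Lemma~\ref{lem:lanczos} relies on exact orthogonality. If a $k\times k$ matrix fits in memory, we can replace the recurrence by the factorization of a matrix whose condition number is at most $dk+1$.

\begin{algorithm}[H]
\caption{Chol-LeanHutch (Cholesky variant of LeanHutch)}\label{alg:chol}
\textbf{input}: Oracle for a PSD matrix $A\in\R^{d\times d}$. Integers $t,b$, with $k=tb$.\\
\textbf{output}: An estimate of $\tr(A)$.
\begin{algorithmic}[1]
\STATE Run lines 1 and 2 of Algorithm~\ref{alg:lean}.
\STATE Compute $C=\Omega^TA\Omega$ one column at a time, and symmetrize it. Set $\nu=\tr(C)/(dk)$.
\STATE By Cholesky factorization, find $F=[f_1,\dots,f_k]$ with $FF^T=(C+\nu I)^{-1}$. Return $0$ if this fails.
\STATE For each $j$, compute $y_j=A\Omega f_j$ and add $\|y_j\|^2-\|S_r^Ty_j\|^2$ to $z_r$ for every $r$.
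\STATE \textbf{return} a median of $z_1,\dots,z_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inexact}
There is a constant $c>0$ with the following property. Let $A$ be PSD, and suppose that on each query $x$ the oracle returns an arbitrary vector within distance $\eta\tr(A)\|x\|$ of $Ax$, where $\eta\le c\eps/d^9$. With the parameters \eqref{eq:params}, Algorithm~\ref{alg:chol} returns a $(1\pm\eps)$ approximation to $\tr(A)$ with probability at least $1-\delta$. It uses $O(m)$ queries, $O(d+m^2)$ words, and $O(dmL+m^3)$ work.
\end{theorem}

\begin{proof}
The costs are as in Theorem~\ref{thm:lean}, plus $k$ queries and one $k\times k$ factorization. Scale so that $T=1$, and first suppose that products are exact. We have $\tr(C)\le\|\Omega\|_F^2=dt$. By \eqref{eq:half}, applied to each block, $\tr(C)\ge1/2$ except with probability $4^{-t}$. On that event $1/(2d^2)\le\nu\le t/k$.

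Let $W=B\Omega\Omega^TB$ and $G=\nu(W+\nu I)^{-1}$. Then $\widehat A=\sum_jy_jy_j^T$ satisfies $A-\widehat A=BGB$, and $z_r-1=\tr(S_r^TBGBS_r)-\tr(BGB)$. We have $\|G\|\le1$, and $G^{1/2}WG^{1/2}$ has rank at most $k$ and norm at most $\nu$. On the event of Lemma~\ref{lem:onesided} with $X=B$,
\[
\|BGB\|_F=\|G^{1/2}AG^{1/2}\|_F\le\frac8t\,\nu\sqrt k+\|E\|_F\le\frac{20}{\sqrt k}.
\]
By Lemma~\ref{lem:cs}(c), the exact run has error at most $57/(b\sqrt t)\le\eps/2$, except with total probability $4^{-t}+2e^{-t/8}\le\delta$.

Now compare this run to an inexact run with the same sketches, marked by tildes. We use $\|A\|\le1$, $\|\Omega\|_F\le d$, $k\le d$, and $\|(C+\nu I)^{-1}\|\le2d^2$. First, $\|\widetilde C-C\|\le\eta d^2$ and $|\tilde\nu-\nu|\le\eta d^2$. For small $c$, the matrix $\widetilde C+\tilde\nu I$ is therefore positive definite, and its inverse has norm at most $4d^2$. The two inverses differ by at most $2d^2\cdot2\eta d^2\cdot4d^2=16\eta d^6$.

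The answers in line 4 form a matrix $A\Omega\widetilde F+\Delta$, where $\|\Omega\widetilde F\|_F\le2d^2$ and $\|\Delta\|_F\le2\eta d^2$. Hence $\|\sum_j\tilde y_j\tilde y_j^T-\widehat A\|=O(\eta d^8)$. Since $\|I-S_rS_r^T\|_*\le2d$, the total added to $z_r$ changes by $O(\eta d^9)$. Its initial value changes by at most $\eta\|S_r\|_F^2=\eta d$. So each $z_r$, and hence the median, moves by $O(\eta d^9)$. This is at most $\eps/2$ for small $c$.
\end{proof}

\section{Linear Work for Small Failure Probabilities}\label{sec:fast}

The factor $L$ in Theorem~\ref{thm:lean} comes from applying $\Theta(t)$ sketches to every answer. We would rather hash each answer once, down to about $m\operatorname{poly}(L)$ coordinates, and apply the sketches to the shorter vector. A plain CountSketch is too unreliable for this. If it has $n$ columns, it annihilates $A=(e_1+e_2)(e_1+e_2)^T$ with probability about $1/(2n)$, which may be far larger than $\delta$. The cause is a collision between two large diagonal entries, so we look for such entries first and keep them out of the hash table. Set
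\[
\tau=\frac1{b\,t^{5/2}},\qquad n=25\,b\,t^5 .
\]
Call a coordinate $i$ \emph{heavy} if $A_{ii}>\tau T$, and \emph{light} otherwise. Algorithm~\ref{alg:compress} is used only when $d>n$.

\begin{algorithm}[H]
\caption{Compress}\label{alg:compress}
\textbf{input}: Oracle for a PSD matrix $A\in\R^{d\times d}$. Integers $t,b$.\\
\textbf{output}: A matrix $\Phi\in\R^{d\times9n}$ with one nonzero per row.
\begin{algorithmic}[1]
\FOR{$t$ independent rounds}
\STATE Draw uniform $g_1,\dots,g_b\in\{\pm1\}^d$ one at a time, and accumulate $w=\frac1b\sum_\ell g_\ell\odot Ag_\ell$, where $\odot$ is the entrywise product.
\STATE Give one vote to each of the $n$ coordinates with the largest $w_i$, breaking ties arbitrarily.
\ENDFOR
\STATE Let $H$ be the set of coordinates with at least $t/8$ votes.
\STATE Draw fully independent uniform $h(i)\in\{1,\dots,n\}$ and $\sigma_i\in\{\pm1\}$ for $i=1,\dots,d$.
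\STATE For $i\notin H$, set $\Phi_{i,h(i)}=\sigma_i$. For $i\in H$, put a $1$ in row $i$, in a column of its own among the last $8n$. \textbf{return} $\Phi$.
\end{algorithmic}
\end{algorithm}

There are $tn$ votes in total, so $|H|\le8n$ and line 7 is well defined. Compress makes $k$ queries. With linear time selection in line 3, it uses $O(d)$ words and $O(dk)$ work. The matrix $\Phi\Phi^T$ has unit diagonal, and for $i\ne j$,
\begin{equation}\label{eq:gram}
(\Phi\Phi^T)_{ij}=\sigma_i\sigma_j\,\mathbf 1[h(i)=h(j)]\,\mathbf 1[i,j\notin H].
\end{equation}

\begin{lemma}\label{lem:votes}
Each heavy coordinate $i$ satisfies $\Pr[i\notin H]\le e^{-t/32}$.
\end{lemma}

\begin{proof}
Consider one round. For every $j$ we have $w_j-A_{jj}=\frac1b\sum_\ell(g_\ell)_j\sum_{j'\ne j}A_{jj'}(g_\ell)_{j'}$. This variable changes sign when we negate entry $j$ of every $g_\ell$, so $\Pr[w_i\ge A_{ii}]\ge1/2$. Also $\sum_j\E(w_j-A_{jj})^2\le\|A\|_F^2/b\le T^2/b$.

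If $w_j>\tau T$, then $A_{jj}>\tau T/2$ or $|w_j-A_{jj}|>\tau T/2$. So the expected number of such $j$ is at most $2/\tau+4/(b\tau^2)\le6bt^5$. By Markov's inequality, there are at most $n$ of them with probability at least $3/4$, and then they all receive a vote. Thus $i$ receives a vote with probability at least $1/4$ in each round. Apply Azuma--Hoeffding with $\pi=1/4$ and $\theta=1/8$.
\end{proof}

This bound is too weak for a union bound over the heavy coordinates, but we will not need one. The coordinates that are missed contribute so little variance that Markov's inequality controls them. For the light coordinates we use hypercontractivity.

\begin{imported}[Bonami; Theorem 9.21 in \cite{OD14}]\label{imp:bonami}
If $f$ is a real polynomial of degree at most $2$ in independent uniform signs and $q\ge2$, then $(\E|f|^q)^{1/q}\le(q-1)(\E f^2)^{1/2}$.
\end{imported}

The same inequality holds when $f$ takes values in a Euclidean space and $|f|$ is its norm. Indeed, if $f_c$ are its coordinates, the triangle inequality in $L^{q/2}$ gives $(\E|f|^q)^{2/q}\le\sum_c(\E|f_c|^q)^{2/q}\le(q-1)^2\sum_c\E f_c^2$.

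\begin{lemma}\label{lem:compress}
Fix a matrix $M$ with $0\preceq M\preceq A$, and let $\Phi$ be the output of Compress on $A$. With probability at least $1-4e^{-t/32}$,
\[
|\tr(\Phi^TM\Phi)-\tr(M)|\le\frac{2\|M\|_F}{\sqrt k}+\frac{12\,T}{b\sqrt t}
\qquad\text{and}\qquad
\|M^{1/2}\Phi\Phi^TM^{1/2}-M\|_F\le\frac{3\,T}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
We prove a statement that covers both bounds. For $i<j$, let $v_{ij}$ be fixed vectors in a Euclidean space with $|v_{ij}|^2\le4A_{ii}A_{jj}$. Let $V^2=\sum_{i<j}|v_{ij}|^2$ and $\xi=\sum_{i<j}(\Phi\Phi^T)_{ij}v_{ij}$. We claim that, with probability at least $1-2e^{-t/32}$,
\begin{equation}\label{eq:chaos}
|\xi|\le\frac{5tV}{\sqrt n}+12t^2\tau T\le\frac V{\sqrt k}+\frac{12\,T}{b\sqrt t}.
\end{equation}
The second inequality follows from the definitions of $n$ and $\tau$. For the first, write $\xi=\xi_1+\xi_2$, where $\xi_1$ collects the pairs that contain a heavy coordinate and $\xi_2$ collects the pairs of light coordinates. Note that $H$, $h$, and $\sigma$ are independent, and that the products $\sigma_i\sigma_j$ with $i<j$ are orthonormal.

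\emph{Pairs with a heavy coordinate.} By \eqref{eq:gram} and Lemma~\ref{lem:votes}, $\E|\xi_1|^2\le e^{-t/32}V^2/n$. So $|\xi_1|\le V/\sqrt n$ except with probability $e^{-t/32}$.

\emph{Light pairs.} Let $Y=\sum|v_{ij}|^2\,\mathbf 1[h(i)=h(j)]$, summed over light pairs. Given $H$ and $h$, the second moment of $|\xi_2|$ is at most $Y$. Imported Theorem~\ref{imp:bonami} with $q=2t$ gives $\E|\xi_2|^{2t}\le(2t)^{2t}\,\E Y^t$.

To bound $\E Y^t$, expand $Y^{\ell+1}$ as a sum over sequences of $\ell+1$ light pairs, where $\ell<t$. Fix the first $\ell$ pairs, which cover a set $U$ of at most $2t$ coordinates. At most $2t^2$ choices of the last pair lie inside $U$. Each has $|v_{ij}|^2\le4\tau^2T^2$, and we bound its indicator by $1$. Any other choice has a coordinate outside $U$, so its indicator has conditional mean $1/n$ given the values of $h$ on $U$. Therefore
\[
\E Y^{\ell+1}\le\mu\,\E Y^\ell,\qquad\text{where }\mu=V^2/n+8t^2\tau^2T^2,
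\]
and $\E Y^t\le\mu^t$. By Markov's inequality, except with probability $4^{-t}\le e^{-t/32}$,
\[
|\xi_2|\le4t\sqrt\mu\le4tV/\sqrt n+12t^2\tau T .
\]
Adding the two bounds proves \eqref{eq:chaos}.

For the first statement of the lemma, take $v_{ij}=2M_{ij}$. Then $v_{ij}^2\le4M_{ii}M_{jj}\le4A_{ii}A_{jj}$ and $V^2\le2\|M\|_F^2$. For the second, take $v_{ij}=x_ix_j^T+x_jx_i^T$ with the Frobenius norm, where the $x_i$ are the columns of $M^{1/2}$. Again $|v_{ij}|^2\le4M_{ii}M_{jj}$, so $V^2\le2T^2$. The right side of \eqref{eq:chaos} is then at most $(\sqrt2+12/\sqrt b)\,T/\sqrt k$, which is at most $3T/\sqrt k$ because $b\ge160$.
\end{proof}

\begin{restated}
For PSD $A$, a $(1\pm\eps)$ approximation to $\tr(A)$ can be computed with probability at least $1-\delta$ using $O(m)$ queries, $O(d)$ words, and $O(\min\{dmL,\ dm+m^2L^5\})$ work.
\end{restated}

\begin{proof}
Note that $nt=\Theta(mL^5)$. If $d\le n$, then $dmL=O(m^2L^5)$ and Theorem~\ref{thm:lean} suffices. So let $d>n$. Then $dm+m^2L^5=O(dmL)$, and it is enough to achieve work $O(dm+m^2L^5)$.

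Run Compress twice, independently, to obtain $\Phi$ and $\Psi$. Draw independent CountSketches $\Omega'_r,S'_r\in\R^{9n\times b}$ for $r=1,\dots,t$. Then run lines 2--9 of Algorithm~\ref{alg:lean} with
\[
\Omega=\Phi\,[\Omega_1',\dots,\Omega_t']\qquad\text{and}\qquad S_r=\Psi S_r' ,
\]
keeping these products in factored form. This makes at most $4k$ queries and uses $O(d+n)=O(d)$ words. In each iteration we apply each of $\Phi$, $\Phi^T$, and $\Psi^T$ once, and we apply the CountSketches in dimension $9n$. So the work per query is $O(d+nt)=O(d+mL^5)$.

We first bound the residual $R$ for $\Omega$. Let $X=B\Phi$. Lemma~\ref{lem:compress} with $M=A$ gives $\|X\|_F^2=\tr(\Phi^TA\Phi)\le2T$ and $\|A-XX^T\|_F\le3T/\sqrt k$. Condition on $\Phi$ and apply Lemma~\ref{lem:onesided} to $X$ and the $\Omega'_r$. The projector in that lemma is the projector $P$ onto $\range(B\Omega)^\perp$, so by \eqref{eq:nys},
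\[
\|R\|_F=\|PAP\|_F\le\|A-XX^T\|_F+\|PXX^TP\|_F\le\frac{27\,T}{\sqrt k}.
\]
Now condition on $\Omega$. This fixes $R$, which satisfies $0\preceq R\preceq A$ and is independent of $\Psi$. Let $R'=\Psi^TR\Psi$. Lemma~\ref{lem:compress}, applied to $\Psi$ with $M=R$, gives
\[
|\tr(R')-\tr(R)|\le\frac{54\,T}k+\frac{12\,T}{b\sqrt t}\le\frac{66\,T}{b\sqrt t},
\qquad
\|R'\|_F=\|R^{1/2}\Psi\Psi^TR^{1/2}\|_F\le\frac{30\,T}{\sqrt k}.
\]
Finally, Lemma~\ref{lem:lanczos} gives $z_r-T=\tr({S'_r}^TR'S_r')-\tr(R)$. Condition on $\Psi$ and apply Lemma~\ref{lem:cs}(c) to $R'$. The output $Z$ satisfies
\[
|Z-T|\le\sqrt{\frac8b}\,\|R'\|_F+|\tr(R')-\tr(R)|\le\frac{(85+66)\,T}{b\sqrt t}\le\eps T .
\]
The total failure probability is at most $2\cdot4e^{-t/32}+2e^{-t/8}\le10e^{-t/32}\le\delta$.
\end{proof}

\section{Variance Analysis}\label{sec:var}

We have not optimized the constants in \eqref{eq:params}. With a single block, LeanHutch has a short analysis with a small constant. For comparison, the variance bound stated in \cite{MMMW21} for Gaussian Hutch++ with $q$ queries is $16\tr(A)^2/(q-2)^2$.

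\begin{theorem}\label{thm:var}
Let $q\le 2d$ be a positive even integer, and run Algorithm~\ref{alg:lean} with $t=1$ and $b=q/2$. It makes at most $q$ queries, does $O(dq)$ work, and uses $O(d)$ words. For PSD $A$, its output satisfies
\[
\E[Z]=\tr(A)\qquad\text{and}\qquad\Var[Z]\le\frac{16}{q^2}\tr(A)^2 .
\]
\end{theorem}

\begin{proof}
The costs were counted in Theorem~\ref{thm:lean}. By Lemmas~\ref{lem:lanczos} and \ref{lem:cs}(a), $\E[Z\mid\Omega]=T$ and $\Var[Z\mid\Omega]\le\frac2b\|R\|_F^2$. Since $PB\Omega=0$,
\[
\|R\|_F=\|P(A-B\Omega\Omega^TB)P\|_F\le\|A-B\Omega\Omega^TB\|_F .
\]
Lemma~\ref{lem:cs}(b) now gives $\E\|R\|_F^2\le2T^2/b$. The conditional mean of $Z$ is constant, so $\Var[Z]=\E\Var[Z\mid\Omega]\le4T^2/b^2=16T^2/q^2$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:cs}}\label{app:cs}

Let $\chi_{ij}=\mathbf 1[h(i)=h(j)]$. The matrix $SS^T$ has unit diagonal and off-diagonal entries $\sigma_i\sigma_j\chi_{ij}$. Writing $x_i$ for the columns of $X$, we get
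\begin{align*}
\tr(S^TMS)-\tr(M)&=\sum_{i<j}\sigma_i\sigma_j\chi_{ij}\,(M_{ij}+M_{ji}),\\
XSS^TX^T-XX^T&=\sum_{i<j}\sigma_i\sigma_j\chi_{ij}\,(x_ix_j^T+x_jx_i^T).
\end{align*}
By $4$-wise independence, the products $\sigma_i\sigma_j$ with $i<j$ have mean zero and are orthonormal. They are independent of $h$, and $\E\chi_{ij}\le1/b$. So the first sum has mean zero and second moment at most
\[
\frac1b\sum_{i<j}(M_{ij}+M_{ji})^2\le\frac2b\|M\|_F^2 .
\]
The second sum has expected squared Frobenius norm at most $\frac1b\sum_{i<j}4\|x_i\|^2\|x_j\|^2\le\frac2b\|X\|_F^4$. This proves (a) and (b).

By (a) and Chebyshev's inequality, each $\tr(S_r^TMS_r)$ is within $\sqrt{8/b}\,\|M\|_F$ of $\tr(M)$ with probability at least $3/4$. By Azuma--Hoeffding with $\theta=1/4$, more than half of them lie in this interval except with probability $e^{-t/8}$. In that case so does every median, which proves (c). \qed

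\end{document}
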